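# The worst-case relaxation order for admissible second-order cone tensor eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Zhang and Ni compute the second-order cone complementarity eigenvalues of two tensors of order $m$ and dimension $n+1$ by two hierarchies of semidefinite relaxations, one for boundary and one for interior eigenvectors. They prove finite convergence without bounding the relaxation order. For all $m,n\ge2$ we determine the worst-case order exactly over the class of admissible pairs. These are the regular pairs for which every real eigenvalue of the complexified equations either is feasible or has finitely many eigenvectors. Generic pairs are admissible, and so are some pairs with a continuum of eigenvectors. The order is
$$(n-1)(m-2)+\min\{n,m+1\}+\lceil m/2\rceil$$
for the boundary hierarchy, and $n(m-2)+\min\{n,m-1\}+1$ for the interior hierarchy.

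**Keywords** Second-order cone · Tensor eigenvalue complementarity · Semidefinite relaxation · Degree bound

**Mathematics Subject Classification** 15A18 · 15A69 · 90C22 · 90C33

## 1 Introduction

Let $m,n\ge2$, and let $T^m(\mathbb R^{n+1})$ be the space of real tensors of order $m$ and dimension $n+1$. For such a tensor $\mathcal A$, the vector $\mathcal Ax^{m-1}$ has entries
$$(\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m}\mathcal A_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
Let $\mathcal K=\{(z,t)\in\mathbb R^n\times\mathbb R:\|z\|_2\le t\}$. Given $\mathcal A,\mathcal B\in T^m(\mathbb R^{n+1})$, the second-order cone tensor eigenvalue complementarity problem (SOCTEiCP) asks for $\lambda\in\mathbb R$ and $x\neq0$ with
$$\mathcal K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in\mathcal K. \tag{1.1}$$
A solution is called a boundary or an interior SOC-complementarity eigenpair, according to the position of $x$ in $\mathcal K$.

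Cone eigenvalue problems for tensors were introduced in [18], and second-order cones were studied in [10]. Fan, Nie and Zhou [7] applied Lasserre's hierarchy [16] to the nonnegative orthant. Cheng, Zhang and Ni [6] did so for (1.1). Their main result, [6, Theorem 4.1], says that if there are finitely many boundary eigenvalues, then the relaxations are exact at all sufficiently large orders. It does not say how large the order must be, or whether one order serves all tensors of a given size.

Some general bounds are available. The bound of Huang [12] depends on conditioning parameters of the data. The closest results to ours concern finite varieties. Hua and Qu [11] bound the order in terms of $\sum_i(\deg h_i-1)$ when the equations $h_i=0$ have no solutions at infinity. Baldi, Krick and Mourrain [1] treat graded bases of zero-dimensional ideals; see [2] for flat truncation. The equations in [6] have solutions at infinity even for generic tensors. They also have infinitely many affine solutions when an eigenvalue has a continuum of eigenvectors.

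**Contributions.** Put
$$k_{bd}=(n-1)(m-2)+\min\{n,m+1\}+\lceil m/2\rceil,\qquad k_{int}=n(m-2)+\min\{n,m-1\}+1 .$$

- For every admissible pair (Definition 3.1), the two hierarchies of [6] are exact from the orders $k_{bd}$ and $k_{int}$ on. Multiple eigenvalues and continua of eigenvectors are allowed.
- For every $m,n\ge2$, neither number can be lowered by one.
- For regular pairs with finitely many complex eigenvectors for each real eigenvalue, one semidefinite program yields all boundary eigenpairs.

In particular, the worst-case boundary order for admissible matrix pairs is exactly $4$ for all $n\ge3$. Admissibility is stronger than the hypothesis of [6, Theorem 4.1]. For the remaining pairs covered there we obtain only a non-sharp bound depending on $m$ and $n$ (Proposition 4.4). Example 6.1 shows that this remaining case contains a form of Hilbert's 17th problem.

Several tools come from earlier work. Eigenvectors are described as zeros of a section of a twisted tangent bundle in [20]. Koszul complexes give multigraded interpolation bounds for finite schemes in [3,5]; we use hypercohomology because our complexes need not be exact. Cayley–Bacharach relations appear as obstructions to sums of squares in [4]. Barely cutting off one point is the mechanism behind the hardest $0/1$ problems in [15].

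Section 2 recalls the relaxations. Section 3 gives the reformulation and the lemmas common to both hierarchies. Sections 4 and 5 treat boundary and interior eigenpairs, and Section 6 contains examples.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $X=(X_0,\dots,X_n)=(\lambda,z_1,\dots,z_n)$. Let $\mathbb R[X]_k$ be the space of polynomials of total degree at most $k$. Let $P_{a,b}$ be the space of polynomials of degree at most $a$ in $\lambda$ and at most $b$ in $z$. We consider problems
$$\min\ \psi\quad\text{s.t.}\quad h(X)=0,\ \ g(X)\ge0. \tag{2.1}$$
Here $\psi=\pm\lambda$, and $h$ and $g_1$ are specified in Section 3. Further, $g_2=M-\lambda^2$ with $M>0$, and any other entries of $g$ are affine functions of $\lambda$. One of the constraints is always $z^Tz=1$ or $z^Tz\le1$. Problems (4.1), (4.5), (4.7), (5.1) and (5.4) of [6], which produce the successive eigenvalues, all have this form.

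Let $I_{2k}(h)$ be the span of the multiples of the $h_i$ of degree at most $2k$. Let $Q_k(g)$ be the convex cone generated by the polynomials $f^2$ and $g_if^2$ of degree at most $2k$. Put $C_k=I_{2k}(h)+Q_k(g)$. The relaxations of order $k$ are
$$\nu_k=\min\{L(\psi):L\in\mathbb R[X]_{2k}^*,\ L(1)=1,\ L\ge0\text{ on }C_k\}, \tag{2.2}$$
$$\bar\nu_k=\sup\{\gamma:\psi-\gamma\in C_k\}. \tag{2.3}$$
Order $k$ is *exact* if both values equal the optimal value of (2.1). An infeasible minimization problem has value $+\infty$.

If $L$ is nonnegative on squares, put $\mathcal N=\{f\in\mathbb R[X]_k:L(f^2)=0\}$. By the Cauchy–Schwarz inequality, $\mathcal N$ is a subspace, and $L(fq)=0$ for $f\in\mathcal N$ and $q\in\mathbb R[X]_k$. For $j\le k$, the rank of the moment matrix $M_j(L)$ is the dimension of $\mathbb R[X]_j$ modulo $\mathcal N$. The next lemma is standard; compare [14,17].

**Lemma 2.1** *We have $\bar\nu_k=\nu_k$. Every $L$ feasible for (2.2) satisfies*
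$$f\in\mathcal N,\ \deg f<k\ \Longrightarrow\ X_if\in\mathcal N\quad(0\le i\le n). \tag{2.4}$$
*Property (2.4) implies that $L(fq)=0$ whenever $f\in\mathcal N$ and $\deg(fq)\le2k$.*

*Proof* If $\deg f<k$, then $(M+1-X^TX)f^2\in C_k$. This gives (2.4). For the last claim, split a monomial $q$ as $q'q''$ with $\deg(fq')\le k$ and $\deg q''\le k$.

By induction, $(M+1)^{\deg q}-q^2\in C_k$ for all monomials $q$ of degree at most $k$. Since $(q\pm q')^2\in C_k$ for such monomials, $1$ is an interior point of $C_k$. Suppose that $\psi-\gamma\notin C_k$. Separation gives $L\neq0$, nonnegative on $C_k$, with $L(\psi-\gamma)\le0$. Then $L(1)>0$, so $\nu_k\le\gamma$. Hence $\nu_k\le\bar\nu_k$, and weak duality gives equality. □

**Remark 2.2** Problem (2.2) is the conic dual of [6, (4.3)]. One may instead impose the equations through vanishing localizing matrices. This gives the same feasible set if every $h_i$ of odd degree has degree less than $k$, since such $h_i$ then lie in $\mathcal N$. That condition holds from the orders $k_{bd}$ and $k_{int}$ on, except at order $k_{bd}=3$ when $m=n=2$.

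## 3 Reformulation and properties of the SOCTEiCP

Let $F(\lambda,z)=(\mathcal A-\lambda\mathcal B)(z,1)^{m-1}$. By [6, Theorem 3.4], the eigenpairs with $x=(z,1)$ are the real solutions of two systems $h=0$, $g_1\ge0$:

- **Boundary system:** $h_i=F_i+z_iF_{n+1}$ for $i\in[n]$, $h_{n+1}=z^Tz-1$, and $g_1=F_{n+1}$.
- **Interior system:** $h=F$ and $g_1=1-z^Tz$.

The interior eigenpairs are the solutions of the second system with $g_1>0$. We call $\lambda$ a *feasible value* of a system if the system has a real solution $(\lambda,z)$.

Let $J=\operatorname{diag}(-1,\dots,-1,1)$. For $\lambda\in\mathbb C$, define $E(\lambda)\subset\mathbb P^n(\mathbb C)$ by
$$E(\lambda)=\{x:\ x^TJx=0,\ (\mathcal A-\lambda\mathcal B)x^{m-1}\in\mathbb C\,Jx\}$$
for the boundary system, and by $E(\lambda)=\{x:(\mathcal A-\lambda\mathcal B)x^{m-1}=0\}$ for the interior system.

**Definition 3.1** Fix one of the two systems. The pair $(\mathcal A,\mathcal B)$ is *regular* if $E(\lambda)$ is empty for some $\lambda\in\mathbb C$. It is *admissible* if it is regular and $E(\lambda)$ is finite for every real $\lambda$ that is not a feasible value.

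We treat the systems together, using the following constants.

| | boundary | interior |
|---|---|---|
| $r$ | $n-1$ | $n$ |
| $D$ | $m$ | $m-1$ |
| $b_0$ | $n(m-2)+3$ | $(n+1)(m-2)+1$ |
| $\rho=\min\{b_0,\,r+b_0-D\}$ | $k_{bd}-\lceil m/2\rceil$ | $k_{int}-1$ |
| $N$ | $2\sum_{j=1}^nj(m-1)^{j-1}$ | $(n+1)(m-1)^n$ |

Fix $(a,b)\in\{(0,b_0),(r,b_0-D)\}$ with $a+b=\rho$.

### 3.1 The eigenscheme

Let $Y=\mathbb P^1\times\mathbb P^n$, with bigraded coordinate ring $S=\mathbb R[u,v;x]$ and $x=(z,t)$. Setting $u=t=1$ and $v=\lambda$ identifies $S_{\alpha,\beta}$ with $P_{\alpha,\beta}$. Put $\hat F=(u\mathcal A-v\mathcal B)x^{m-1}$ and $\hat G=J\hat F$.

In the interior case, $\hat F$ is a section of $\mathcal E=\mathcal O(1,m-1)^{n+1}$. Let $\mathfrak a\subset S$ be the ideal generated by its entries.

In the boundary case, the Euler sequence turns $(\hat G\bmod x,\ x^TJx)$ into a section of
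$$\mathcal E=\big(\mathcal O(1)\boxtimes T_{\mathbb P^n}(m-2)\big)\oplus\mathcal O(0,2).$$
Let $\mathfrak a$ be generated by $x^TJx$ and the minors $\Delta_{ij}=x_i\hat G_j-x_j\hat G_i$. On the chart $u=t=1$ we have
$$\Delta_{i,n+1}=h_i,\qquad \Delta_{ij}=z_jh_i-z_ih_j\qquad(i,j\in[n]). \tag{3.1}$$

In both cases $\mathcal E$ has rank $n+1=\dim Y$, and $\mathfrak a$ defines the zero scheme $Z$ of the section. The affine part of $Z$ is $\{h=0\}$, and its fibre over $\lambda$ is $E(\lambda)$. The image of $Z$ in $\mathbb P^1$ is closed, so it is finite for a regular pair.

Pairs with finite $Z$ are admissible. They form a Zariski open set, which is nonempty by the constructions in Sections 4.2 and 5. So generic pairs are admissible.

If $Z$ is finite, its length is $c_{n+1}(\mathcal E)=N$. To see this, let $\xi$ and $\zeta$ be the hyperplane classes of $\mathbb P^1$ and $\mathbb P^n$. Since $c(T_{\mathbb P^n}(-1))=(1-\zeta)^{-1}$, the two top Chern classes are
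$$2\zeta\sum_{j=0}^n\zeta^{n-j}\big(\xi+(m-1)\zeta\big)^j\qquad\text{and}\qquad\big(\xi+(m-1)\zeta\big)^{n+1}.$$

Let $\Lambda^\bullet\mathcal E^\vee$ be the Koszul complex of the section, with $\Lambda^j$ in cohomological degree $-j$. It is exact outside $Z$. Define a bigraded $S$-module by
$$\Gamma(\alpha,\beta)=\mathbb H^0\big(Y,\Lambda^\bullet\mathcal E^\vee(\alpha,\beta)\big).$$
The inclusion of $\Lambda^0=\mathcal O_Y$ gives an $S$-linear map $S\to\Gamma$, written $f\mapsto[f]$.

**Lemma 3.2** *Let the pair be regular. Choose $c\in\mathbb R$ with $E(c)=\emptyset$, and put $\omega=v-cu$.*

1. *Multiplication by $\omega$ is a bijection $\Gamma(\alpha,\beta)\to\Gamma(\alpha+1,\beta)$.*
2. *The map $S_{\alpha,\beta}\to\Gamma(\alpha,\beta)$ is onto if $\alpha\ge a$ and $\beta\ge b$.*
3. *Its kernel is $\mathfrak a_{\alpha,\beta}$ if $\alpha\ge1$ and $\beta\ge b_0$.*

*Proof* The form $\omega$ has no zero on $Z$, so multiplication by it is a quasi-isomorphism of twisted Koszul complexes. This proves (1).

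Write $\Lambda^j$ for $\Lambda^j\mathcal E^\vee(\alpha,\beta)$. By the hypercohomology spectral sequence:

- (S) the map is onto if $H^j(\Lambda^j)=0$ for all $j\ge1$;
- (G) its kernel is the image of $H^0(\Lambda^1)$ if $H^{j-1}(\Lambda^j)=0$ for all $j\ge2$.

The image of $H^0(\Lambda^1)$ is $\mathfrak a_{\alpha,\beta}$. In the boundary case this holds because twisted sections of $\Omega^1_{\mathbb P^n}$ are syzygies of the coordinates, and these are generated by the Koszul syzygies.

In the interior case, $\Lambda^j$ is a sum of copies of $\mathcal O(\alpha-j,\beta-j(m-1))$. In the boundary case it is the sum of the bundles
$$\mathcal O(\alpha-i)\boxtimes\Omega^i(s),\qquad s=\beta-i(m-2)-2e,\quad i+e=j,\quad e\in\{0,1\},\quad 0\le i\le n.$$
We use the Künneth formula and Bott's formula [21]. The latter says that for $q>0$, the group $H^q(\mathbb P^n,\Omega^i(s))$ vanishes unless $(q,s)=(i,0)$, or $q=n$ and $s<i-n$.

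First let $\beta\ge b_0$. Then $\beta-j(m-1)\ge-n$ in the interior case, and $s\ge1$ in the boundary case. So the factors on $\mathbb P^n$ have no higher cohomology. Hence $H^q(\Lambda^j)=0$ for $q\ge2$, and $H^1(\Lambda^j)=0$ for $j\le\alpha+1$. Thus (S) applies for $\alpha\ge0$, and (G) applies for $\alpha\ge1$. This proves (3).

Next let $\alpha=r$ and $\beta\ge b_0-D$. The factors on $\mathbb P^1$ have no $H^1$. The factor $\mathcal O(-1)$, which has no cohomology at all, occurs for $j=n+1$ in the interior case and for $i=n$ in the boundary case. For the remaining terms:

- in the interior case, $\beta-j(m-1)\ge-n$;
- in the boundary case with $e=0$, we have $s\ge1$;
- in the boundary case with $e=1$, we have $s\ge-1$, so $H^{i+1}(\Omega^i(s))=0$.

So (S) applies again. For either choice of $(a,b)$, the map is therefore onto in the bidegrees $(a,\beta)$ with $\beta\ge b$. Now (2) follows from (1). □

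### 3.2 Decomposition of feasible functionals

**Lemma 3.3** *Let the pair be regular. Let $\alpha,\beta\ge1$ satisfy $2b+\beta\ge b_0$ and $2\rho+\alpha+\beta\le2k$. Let $L\in\mathbb R[X]^*_{2k}$ be nonnegative on squares, vanish on $I_{2k}(h)$, and satisfy (2.4). Then there are finitely many $f_j\in P_{a,b}$, $\lambda_j\in\mathbb R$ and $w_j>0$ such that:*

1. *$1-\sum_jf_j\in\mathcal N$, and $L(f_if_j)=L(\lambda f_if_j)=0$ for $i\neq j$;*
2. *$L(f_j^2)=w_j$ and $L(\lambda f_j^2)=w_j\lambda_j$;*
3. *if $E(\lambda_j)$ is finite, then $h=0$ has a real solution $p_j$ with first coordinate $\lambda_j$ such that $L(qf_j^2)=w_jq(p_j)$ for all $q\in P_{\alpha,\beta}$.*

*Proof* **Step 1: $L$ factors through $\Gamma$.** Put $W=(2a+\alpha,2b+\beta)$, so that $P_W\subset\mathbb R[X]_{2k}$. We claim that $L$ vanishes on $\mathfrak a_W$. In the interior case this is clear, since $\mathfrak a_W\subset I_{2k}(h)$.

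In the boundary case $k\ge\rho+1\ge m+1$. By (3.1) and Lagrange's identity, the polynomial
$$\sum_{i<j\le n}\Delta_{ij}^2+\Big(F_{n+1}+\sum_{i\le n}z_iF_i\Big)^2-\sum_{i\le n}h_i^2$$
is a multiple of $z^Tz-1$. Its degree is at most $2m+2\le 2k$, so $L$ vanishes on it. Since $L(h_i^2)=0$, all the minors lie in $\mathcal N$. The claim follows from Lemma 2.1.

Multiplying by powers of $u$ and $t$ and applying Lemma 3.2(3), we obtain
$$L(f)=0\quad\text{for every form $f$ of bidegree at most $W$ with }[f]=0. \tag{3.2}$$

**Step 2: splitting along $Z$.** The cohomology of the Koszul complex is supported on $Z$. In the derived category the complex is therefore a direct sum of complexes supported on the connected components $C$ of the real scheme $Z$ [13, Lemma 3.9]. Hence $\Gamma=\bigoplus_C\Gamma_C$ as $S$-modules.

By Lemma 3.2(2), choose $f_C\in S_{a,b}$ whose class is the $C$-component of $[u^at^b]$. By (3.2), $1-\sum_Cf_C\in\mathcal N$. For $C\ne C'$, the class $[f_Cf_{C'}]$ lies in $\Gamma_C\cap\Gamma_{C'}=0$. Let the $f_j$ be those $f_C$ that are not in $\mathcal N$. Then (1) holds. From now on fix such a component $C$, and put $f=f_C$ and $w=L(f^2)>0$.

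**Step 3: the eigenvalue.** The component $C$ lies over one closed point of $\mathbb P^1_{\mathbb R}$, given by an irreducible real form $\varphi(u,v)$. A power of $\varphi$ annihilates the cohomology sheaves of the summand on $C$. So some power of $\varphi$ annihilates $\Gamma_C$. Hence each eigenvalue $\theta$ of the operator $T=\omega^{-1}u$ on $\Gamma_C(a,b)$ satisfies $\varphi(\theta,1+c\theta)=0$.

By (3.2), the formula $\langle[q_1],[q_2]\rangle=L(q_1q_2)$ defines a positive semidefinite form on $\Gamma_C(a,b)$. If $[q_i']=T[q_i]$, then
$$\omega[q_1'q_2]=u[q_1q_2]=\omega[q_1q_2'].$$
By Lemma 3.2(1) and (3.2), $T$ is symmetric for this form. It therefore induces a self-adjoint operator on the quotient by the null space, which is nonzero because $w>0$. Thus $\varphi$ has a real zero and is linear, and the induced operator is a real scalar $\theta$.

Choose $f'\in S_{a,b}$ with $[f']=T[f]$. Then $f'-\theta f\in\mathcal N$ and $[\omega f'-uf]=0$. Hence
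$$w=L\big((\lambda-c)f'f\big)=\theta\,L\big((\lambda-c)f^2\big).$$
So $\theta\neq0$, the component $C$ lies over the real number $\lambda_C=c+1/\theta$, and $L(\lambda f^2)=w\lambda_C$. This proves (2).

**Step 4: the eigenvector.** Suppose that $E(\lambda_C)$ is finite. Then $C$ is an isolated closed point of $Z$, with Artinian local ring $O$. Near $C$ the Koszul complex resolves $\mathcal O_Z$. Choose a coordinate $x_i$ that does not vanish at $C$, taking $x_i=t$ if possible. Division by powers of $u$ and $x_i$ identifies each graded piece of $\Gamma_C$ with $O$. Write $\bar q\in O$ for the image of a form $q$. In bidegree $W$, the functional $L$ induces a functional $\ell$ on $O$.

Assume that $t$ vanishes at $C$, so that $\eta=(t/x_i)^\beta$ is nilpotent. Let $\mathfrak j=\{y\in O:\ell(yO)=0\}$, and suppose that $\eta y\in\mathfrak j$. Choose $q\in S_{a,b}$ with $[q]\in\Gamma_C$ and $\bar q=y$. Then $L(q^2)=\ell(\eta y^2)=0$. By Lemma 2.1, $\ell(y\bar q')=L(qq')=0$ for all $q'\in S_{a+\alpha,b+\beta}$. By Lemma 3.2(2), the elements $\bar q'$ fill $O$, so $y\in\mathfrak j$. Since $\eta$ is nilpotent, it follows that $\mathfrak j=O$. This contradicts $w>0$.

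So $C$ is an affine point, $x_i=t$ and $\bar f=1$. By Lemma 3.2(2), $\ell$ is nonnegative on all squares of $O$, and $\ell(1)=w$. If the residue field were $\mathbb C$, then $-1$ would be a square in $O$. Thus $C$ is a real point $p$. For $y$ in the maximal ideal, $1+sy$ is a square for every real $s$, so $\ell(y)=0$. Therefore $L(qf^2)=\ell(\bar q)=wq(p)$ for $q\in P_{\alpha,\beta}$. □

### 3.3 An obstruction to exactness

**Lemma 3.4** *Let $Z$ consist of $N$ distinct real affine points $p_0,\dots,p_{N-1}$. Suppose that the following polynomials vanish on them:*

- *a polynomial of total degree $r+1$ in which $\lambda^{r+1}$ occurs;*
- *a polynomial $\lambda-q(z)$ with $\deg q\le D$.*

*Then there are real numbers $\gamma_j$ with*
$$f(p_0)=\sum_{j\ge1}\gamma_jf(p_j)\qquad\text{for all }f\in\mathbb R[X]_{\rho-1}. \tag{3.3}$$

*Proof* Since $Z$ has length $N$, its points are simple. For a section with simple zeros of a bundle of rank $\dim Y$, the residue theorem [8] gives nonzero numbers $c_j$ such that $\sum_jc_jf(p_j)=0$ for every section $f$ of $K_Y\otimes\det\mathcal E$. In both cases $K_Y\otimes\det\mathcal E=\mathcal O(r-1,b_0-1)$.

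Let $\deg f\le\rho-1$. Division by the first polynomial shows that $f=f_0+\lambda^rf_1(z)$ on $Z$, where $f_0\in P_{r-1,b_0-1}$ and
$$\deg f_1\le\rho-1-r\le b_0-D-1.$$
So $f$ agrees on $Z$ with $f_0+\lambda^{r-1}qf_1\in P_{r-1,b_0-1}$, and the relation holds for $f$. Divide by $c_0$ and take real parts. □

**Lemma 3.5** *Let $p_0,\dots,p_s$ be all the real solutions of $h=0$. Assume (3.3), and assume that $0<\lambda(p_0)<\lambda(p_j)$ and $g_1(p_0)<0<g_1(p_j)$ for $j\ge1$. Suppose that $\theta\in(0,1/s)$ satisfies*
$$(1-s\theta)\lambda(p_0)+\theta\sum_{j\ge1}\lambda(p_j)<\min_{j\ge1}\lambda(p_j),\qquad |g_1(p_0)|\sum_{j\ge1}\frac{\gamma_j^2}{g_1(p_j)}\le\theta. \tag{3.4}$$
*Let $\psi=\lambda$, $g=(g_1,g_2)$ and $M\ge\max_{j\ge1}\lambda(p_j)^2$. Then no order $k<\rho+\lceil\deg g_1/2\rceil$ is exact.*

*Proof* Put $L(f)=(1-s\theta)f(p_0)+\theta\sum_{j\ge1}f(p_j)$. This functional vanishes on $I_{2k}(h)$ and is nonnegative on all $f^2$ and $g_2f^2$. If $\deg(g_1f^2)\le2k$, then $\deg f\le\rho-1$. By (3.3), (3.4) and the Cauchy–Schwarz inequality,
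$$|g_1(p_0)|f(p_0)^2\le\theta\sum_{j\ge1}g_1(p_j)f(p_j)^2 .$$
So $L(g_1f^2)\ge0$, and $L$ is feasible. By (3.4), $L(\lambda)$ is less than the optimal value $\min_{j\ge1}\lambda(p_j)$. □

## 4 Computation of boundary SOC-complementarity eigenpairs

In this section all notions refer to the boundary system. Let $k_0=\lceil m/2\rceil+1$, as in [6].

**Theorem 4.1** *Let $m,n\ge2$.*

1. *If $(\mathcal A,\mathcal B)$ is admissible, then every order $k\ge k_{bd}$ is exact for every problem (2.1).*
2. *Let the pair be admissible and $k\ge k_{bd}+1$. Suppose that (2.1) attains its optimum at $\lambda^*$ and that $E(\lambda^*)$ is finite. Then every minimizer $L$ of (2.2) is a convex combination of evaluations at feasible points, and*
$$\operatorname{rank}M_{k-k_0}(L)=\operatorname{rank}M_k(L).$$
*If $E(\lambda)$ is finite for all real $\lambda$, this holds for every feasible $L$.*
3. *There is an admissible pair, with $Z$ finite and reduced, for which no order $k<k_{bd}$ gives the smallest boundary eigenvalue. This holds for every $M$ that bounds the squares of the boundary eigenvalues.*

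### 4.1 Exactness at order $k_{bd}$

*Proof of Theorem 4.1(1)* Let $L$ be feasible for (2.2). Apply Lemma 3.3 with $(\alpha,\beta)=(1,m-1)$. This is allowed because $2\rho+m\le2k$ and $2b+m-1\ge2b_0-m-1\ge b_0$. By parts (1) and (2) of that lemma,
$$\sum_jw_j=1,\qquad L(\lambda)=\sum_jw_j\lambda_j. \tag{4.1}$$

For $i\ge2$, the polynomial $g_i$ equals its tangent at $\lambda_j$ minus a square of degree at most $2$. Since $\rho+1\le k$, we get
$$0\le L(g_if_j^2)\le w_jg_i(\lambda_j).$$

If $E(\lambda_j)$ is infinite, then $\lambda_j$ is a feasible value by admissibility. If it is finite, then $g_1\in P_{1,m-1}$ gives
$$w_jg_1(p_j)=L(g_1f_j^2)\ge0,$$
and again $\lambda_j$ is a feasible value.

Thus each $\lambda_j$ is attained at a feasible point of (2.1). By (4.1), $L(\psi)$ is at least the optimal value. In particular, (2.2) is infeasible if (2.1) is. Evaluations at feasible points give the opposite inequality, and Lemma 2.1 gives $\bar\nu_k=\nu_k$. □

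*Proof of Theorem 4.1(2)* Repeat the argument with $(\alpha,\beta)=(2,m)$. If $L$ is a minimizer, (4.1) forces $\lambda_j=\lambda^*$ for all $j$. So under either hypothesis all the sets $E(\lambda_j)$ are finite, and all the points $p_j$ are feasible.

Taking $q=(X_i-X_i(p_j))^2$ in Lemma 3.3(3) gives $(X_i-X_i(p_j))f_j\in\mathcal N$. Start from $1-\sum_jf_j\in\mathcal N$ and use (2.4). Induction on the degree gives
$$q-\sum_jq(p_j)f_j\in\mathcal N\qquad\text{for all }q\in\mathbb R[X]_k .$$
Hence $L(qq')=\sum_jw_jq(p_j)q'(p_j)$ for $q,q'\in\mathbb R[X]_k$. Moreover, the $f_j$ span $\mathbb R[X]_k$ modulo $\mathcal N$, so $\operatorname{rank}M_\rho(L)=\operatorname{rank}M_k(L)$. Finally, $\rho\le k-k_0$. □

### 4.2 Sharpness of the order

**Lemma 4.2** *There is a pair that satisfies the hypotheses of Lemma 3.4 and for which $\lambda$ has a unique minimizer on $Z$.*

*Proof* Put $d=m-1$. Choose $0<c_1<\dots<c_d<1/\sqrt n$, and let $R(y)=\prod_l(y-c_l)$. Put $R_1=1$ and $R_i=R$ for $i\ge2$. For $\delta,\varepsilon>0$ define $G=JF$ by
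$$G_i=\varepsilon^{-i}(\lambda+i)R_i(z_i)\quad(i\in[n]),\qquad G_{n+1}=\delta\sum_{i=1}^n\varepsilon^{-i}R_i(z_i). \tag{4.2}$$
These polynomials lie in $P_{1,d}$, so they come from a tensor pair. The equations $h=0$ read $G_i=z_iG_{n+1}$ and $z^Tz=1$. We first fix a small $\delta$ and then take $\varepsilon$ small.

**Real solutions.** For $s\in[n]$, consider the following system in $(\lambda,z,\tau)$, with $\lambda\notin\{-1,\dots,-n\}$:
$$\begin{aligned}
&\tau z_i=\varepsilon^{s-i}(\lambda+i)R_i(z_i)\quad(i\le s),&&\varepsilon^{i-s}\tau z_i=(\lambda+i)R(z_i)\quad(i>s),\\
&z^Tz=1,&&\delta\sum_{i=1}^n\frac{z_i}{\lambda+i}=1 .
\end{aligned} \tag{4.3}$$
For $\varepsilon>0$, a solution has $G_i=\varepsilon^{-s}\tau z_i$ and $G_{n+1}=\varepsilon^{-s}\tau$. So it satisfies $h=0$.

At $\varepsilon=0$, take
$$z_i=0\ \ (i<s),\qquad z_i\in\{c_1,\dots,c_d\}\ \ (i>s),\qquad z_s=\pm\Big(1-\sum_{i>s}z_i^2\Big)^{1/2}.$$
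Then $|z_s|>1/\sqrt n$, so $R_s(z_s)\ne0$. For small $\delta$, the last equation of (4.3) has the $n-s+1$ simple real roots
$$\lambda=-i+\delta z_i+O(\delta^2),\qquad s\le i\le n. \tag{4.4}$$
For each root put $\tau=(\lambda+s)R_s(z_s)/z_s\neq0$.

At these points the Jacobian of (4.3) is triangular with nonzero diagonal. Indeed, the $i$th equation determines $z_i$ to first order for $i\neq s$. The sphere then determines $z_s$, the last equation determines $\lambda$, and the $s$th equation determines $\tau$. So the solutions persist for small $\varepsilon>0$.

The limit points $(\lambda,z)$ are distinct, since $s$ is the index of the first nonzero entry of $z$. Their number is
$$\sum_{s=1}^n2(n-s+1)d^{\,n-s}=N .$$
By (4.4), exactly one limit point has $\lambda<-n$, namely the one with $s=n$ and $z_n=-1$. So $\lambda$ has a unique minimizer among the $N$ solutions for small $\varepsilon$.

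**No other solutions.** At a complex point of $Z$ we have $\hat G=\mu x$ for some $\mu\in\mathbb C$. Suppose that $u=0$ and $t\ne0$. The last coordinate gives $\mu=0$, whereas $\hat G_1=\varepsilon^{-1}vt^d\neq0$. So there is no such point.

Now suppose that $t=0$. Then $z\ne0$ and $z^Tz=0$, so $z$ has at least two nonzero entries. The other equations are
$$\mu z_1=0,\qquad\mu z_i=\varepsilon^{-i}(v+iu)z_i^d\quad(i\ge2),\qquad u\sum_{i\ge2}\varepsilon^{-i}z_i^d=0 .$$
If $\mu=0$, choose an index $i\ge2$ with $z_i\ne0$. Then $v+iu=0$, so $u\neq0$ and $z_j=0$ for all other $j\ge2$. This contradicts the last equation. Hence $\mu\ne0$ and $z_1=0$, and
$$\mu=\varepsilon^{-i}(v+iu)z_i^{d-1}\ \text{ if }z_i\neq0,\qquad u\sum_{z_i\neq0}\frac{z_i}{v+iu}=0. \tag{4.5}$$

Suppose that such points exist along a sequence $\varepsilon\to0$. Scale $z$ and $(u,v)$ to Hermitian norm one, and pass to a convergent subsequence. The limit of $z$ is nonzero in two positions $i<j$. By (4.5),
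$$(v+ju)z_j^{d-1}=\varepsilon^{j-i}(v+iu)z_i^{d-1}\to0 .$$
So $v+ju\to0$, while $u$ and the numbers $v+lu$ with $l\ne j$ stay away from zero. The $j$th term of the sum in (4.5) is then unbounded and the others are bounded. This is a contradiction.

For small $\varepsilon$, the projective scheme $Z$ therefore lies in an affine chart, so it is finite. Its length is $N$, so it consists of the points found above. The polynomials required in Lemma 3.4 are
$$\prod_{i=1}^n(\lambda+i)-\delta\sum_{i=1}^nz_i\prod_{j\ne i}(\lambda+j)\qquad\text{and}\qquad\lambda+1-\varepsilon z_1G_{n+1}(z).\qquad\square$$

*Proof of Theorem 4.1(3)* Take the pair of Lemma 4.2, and let $p_0$ be the minimizer of $\lambda$. Lemma 3.4 gives (3.3). Translate $\lambda$ so that $\lambda(p_0)>0$.

If $m\ge3$, add $\lambda z_1^{m-3}(z^Tz-1)$ to $G_{n+1}$. This leaves $Z$ unchanged and makes $\deg g_1=m$.

Next add $(\kappa\lambda+\kappa')(z,1)$ to $G$. This leaves $h$ and $Z$ unchanged and adds $\kappa\lambda+\kappa'$ to $g_1$. Choose $\kappa>0$ so large that $g_1(p_j)-g_1(p_0)\ge2$ for all $j\ge1$. Then choose $\kappa'$ so that $g_1(p_0)=-\eta$, where $0<\eta\le1$. For $m=2$ we have $\deg g_1=1$. So $\lceil\deg g_1/2\rceil=\lceil m/2\rceil$ for every $m$.

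The points $p_j$ and the numbers $\gamma_j$ do not depend on $\eta$, and $g_1(p_j)\ge1$ for $j\ge1$. Hence (3.4) holds if we first take $\theta$ small and then $\eta$ small. Lemma 3.5 completes the proof. □

Taking $\kappa'$ large instead makes all $N$ points feasible. So among pairs with finite $Z$, the maximal number of boundary eigenpairs is exactly $2\sum_{j=1}^nj(m-1)^{j-1}$. This may be compared with the term $(n+1)m^n$ in [6, Theorem 3.5].

### 4.3 Algorithm for computing boundary SOC-complementarity eigenpairs

Combining the known order with the maximal rank technique of [17] removes the searches for $M$ and for the gaps between eigenvalues.

**Algorithm 4.3** *Input:* a regular pair with $E(\lambda)$ finite for all real $\lambda$.

*Step 1:* Put $g=(g_1)$ and $k=k_{bd}+2$. If (2.2) is infeasible, report that there is no boundary eigenpair. Otherwise take $L$ in the relative interior of the feasible set.

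*Step 2:* Extract the atoms of $M_{k-1}(L)$ as in [9], and output them.

The output is the set of all boundary eigenpairs. To see this, let $L$ be feasible, with $L(f^2)=0$ and $\deg f\le k-2$. Then $L((X_if)^2)=L(f\cdot X_i^2f)=0$. So the restriction of $L$ to $\mathbb R[X]_{2k-2}$ satisfies (2.4) at order $k-1$. By the proof of Theorem 4.1(2), this restriction satisfies the rank condition and is a convex combination of evaluations at boundary eigenpairs. A relative interior point is a proper convex combination of any given evaluation and another feasible functional. Hence every eigenpair occurs as an atom.

### 4.4 Pairs that are not admissible

For completeness, we record what the effective Positivstellensatz gives in the remaining cases of [6, Theorem 4.1].

**Proposition 4.4** *There is an integer $K(m,n)$ such that every order $k\ge K(m,n)$ is exact for every pair with finitely many boundary eigenvalues.*

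*Proof* The boundary spectra form a semialgebraic family, so the finite ones have size bounded in terms of $m$ and $n$. Let $\chi(\lambda)$ be the monic polynomial whose roots are the eigenvalues $\lambda_j$, each taken once. The system $h=0$, $g_1\ge0$, $\chi\neq0$ has no real solution. By [19], there are $l\ge1$ and sums of squares $\sigma_0,\sigma_1$ with
$$\chi^{2l}+\sigma_0+\sigma_1g_1\in I_{2K}(h),$$
where all terms have degree at most $2K$ and $K$ depends only on $m$ and $n$.

For a feasible $L$ this gives $\chi^l\in\mathcal N$. If $l\ge2$, then $L(\chi^l\chi^{l-2})=0$, so $\chi^{l-1}\in\mathcal N$. Hence $\chi\in\mathcal N$. By Lemma 2.1, there are real $w_j$ with $L(q)=\sum_jw_jq(\lambda_j)$ for $q\in\mathbb R[\lambda]_{2k}$. Apply this to $f^2$ and to $g_if^2$ with $i\ge2$, where $f$ is a Lagrange interpolation polynomial. We get $w_j\ge0$ and $w_jg_i(\lambda_j)\ge0$. Exactness follows as in Section 4.1. □

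## 5 Computation of interior SOC-complementarity eigenpairs

All notions now refer to the interior system.

**Theorem 5.1** *Let $m,n\ge2$.*

1. *If $(\mathcal A,\mathcal B)$ is admissible, then every order $k\ge k_{int}$ is exact for every problem (2.1).*
2. *Let the pair be admissible and $k\ge k_{int}+1$. Under the finiteness hypotheses of Theorem 4.1(2), the functionals considered there are convex combinations of evaluations at feasible points, and $\operatorname{rank}M_\rho(L)=\operatorname{rank}M_k(L)$.*
3. *There is an admissible pair, with $Z$ finite and reduced, for which no order $k<k_{int}$ gives the smallest interior eigenvalue. This holds for every $M$ that bounds the squares of the interior eigenvalues.*

*Proof* Apply Lemma 3.3 with $(\alpha,\beta)=(1,1)$ for (1), and with $(2,2)$ for (2). This is allowed because $2b+1\ge2n(m-2)+1\ge b_0$. Only the treatment of $g_1$ differs from Section 4.1. The polynomial $g_1=1-z^Tz$ equals its tangent at $p_j$ minus a sum of squares of affine functions. Hence
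$$0\le L(g_1f_j^2)\le w_jg_1(p_j),$$
and the rest of both proofs is unchanged.

For (3), put $d=m-1$ and choose $0<c_1<\dots<c_d=1/\sqrt n$. Let $R(y)=\kappa\prod_l(y-c_l)$ with $\kappa>0$ large, and define
$$F_i=(\lambda-i)R(z_i)\quad(i\in[n]),\qquad F_{n+1}=\lambda+\sum_{j=1}^n\big(R(z_j)+z_j\big).$$
There are $d^n$ solutions with $z\in\{c_1,\dots,c_d\}^n$ and $\lambda=-\sum_jz_j$.

For each $i\in[n]$ there are $d^n$ further solutions. They have $\lambda=i$ and $z_j\in\{c_1,\dots,c_d\}$ for $j\neq i$, and
$$R(z_i)+i+\sum_jz_j=0 .$$
For large $\kappa$ this equation has $d$ distinct positive roots $z_i$, close to the $c_l$. They satisfy $R(z_i)<0$, so $z_i<c_d$.

If $u=0$ and $t\ne0$, then $\hat F_{n+1}=vt^d\neq0$. If $t=0$, the equations become $(v-iu)z_i^d=0$ for $i\in[n]$ and $u\sum_iz_i^d=0$, which force $z=0$. So $Z$ is affine, hence finite, and it consists of the $N=(n+1)d^n$ points above.

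The polynomials $(\lambda+\sum_jz_j)\prod_i(\lambda-i)$ and $F_{n+1}$ vanish on $Z$, so Lemma 3.4 applies. Let $p_0$ be the point with $z=(c_d,\dots,c_d)$. It is the unique minimizer of $\lambda$ and has $z^Tz=1$. All other points have $z^Tz<1$.

Translate $\lambda$ so that $\lambda(p_0)>0$, and replace $F(\lambda,z)$ by $F(\lambda,z/(1+\eta))$ with $\eta>0$. This preserves (3.3), with the same $\gamma_j$. As $\eta\to0$, the negative number $g_1(p_0)$ tends to zero, and the other values $g_1(p_j)$ have positive limits. So Lemma 3.5 applies for small $\eta$, with $\deg g_1=2$. □

## 6 Examples

The table evaluates our formulas for a few formats. The last two columns compare the maximal number of boundary eigenpairs for finite $Z$ with the boundary term of [6, Theorem 3.5].

| $m$ | $n$ | $k_{bd}$ | $k_{int}$ | $N$ (boundary) | $(n+1)m^n$ |
|---|---|---|---|---|---|
| 2 | $\ge3$ | 4 | 2 | $n(n+1)$ | $(n+1)2^n$ |
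| 3 | 2 | 5 | 5 | 10 | 27 |
| 4 | 3 | 9 | 10 | 68 | 256 |
| 5 | 2 | 8 | 9 | 18 | 75 |

**Example 6.1** Let $\mathcal B$ be the second tensor of the pair (4.2), and let $\mathcal Ax^{m-1}=p(x)Jx$ for a form $p$ of degree $m-2$. The scheme in Lemma 4.2 has no point with $u=0$. So, for the boundary system of the new pair, $E(\lambda)$ is empty for $\lambda\neq0$. The set $E(0)$ is the whole quadric $x^TJx=0$.

If $p(z,1)$ is positive somewhere on the unit sphere, then $0$ is a boundary eigenvalue with a continuum of eigenvectors. The pair is admissible, and Theorem 4.1(1) applies although the real variety of $h$ is infinite.

If $p(z,1)$ is negative on the whole sphere, there is no boundary eigenvalue, and the pair is regular but not admissible. Exactness at order $k$ then implies $-1\in C_k$. Setting $\lambda=0$ gives
$$-p(z,1)\,\sigma_1(z)=1+\sigma_0(z)\qquad\text{on the sphere},$$
with sums of squares $\sigma_0,\sigma_1$ of degree at most $2k$. Thus any order bound valid for all regular pairs is also a degree bound in Hilbert's 17th problem for polynomials of degree $m-2$ that are positive on the sphere.

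## References

1. Baldi, L., Krick, T., Mourrain, B.: An effective Positivstellensatz over the rational numbers for finite semialgebraic sets. arXiv:2410.04845
2. Baldi, L., Mourrain, B.: Exact moment representation in polynomial optimization. arXiv:2012.14652
3. Bender, M.R., Telen, S.: Toric eigenvalue methods for solving sparse polynomial systems. arXiv:2006.10654
4. Blekherman, G.: Nonnegative polynomials and sums of squares. J. Am. Math. Soc. **25**, 617–635 (2012)
5. Chardin, M., Nemati, N.: Multigraded regularity of complete intersections. arXiv:2012.14899
6. Cheng, L., Zhang, X., Ni, G.: A semidefinite relaxation method for second-order cone tensor eigenvalue complementarity problems. J. Glob. Optim. **79**, 715–732 (2021)
7. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
8. Griffiths, P., Harris, J.: Residues and zero-cycles on algebraic varieties. Ann. Math. **108**, 461–505 (1978)
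9. Henrion, D., Lasserre, J.B.: Detecting global optimality and extracting solutions in GloptiPoly. In: Positive Polynomials in Control, pp. 293–310. Springer, Berlin (2005)
10. Hou, J., Ling, C., He, H.: A class of second-order cone eigenvalue complementarity problems for higher-order tensors. J. Oper. Res. Soc. China **5**, 45–64 (2017)
11. Hua, Z., Qu, Z.: Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. arXiv:2110.13766
12. Huang, L.: Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930
13. Huybrechts, D.: Fourier–Mukai Transforms in Algebraic Geometry. Oxford University Press, Oxford (2006)
14. Josz, C., Henrion, D.: Strong duality in Lasserre's hierarchy for polynomial optimization. Optim. Lett. **10**, 3–10 (2016)
15. Kurpisz, A., Leppänen, S., Mastrolilli, M.: On the hardest problem formulations for the 0/1 Lasserre hierarchy. Math. Oper. Res. **42**, 135–143 (2017)
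16. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
17. Lasserre, J.B., Laurent, M., Rostalski, P.: Semidefinite characterization and computation of zero-dimensional real radical ideals. Found. Comput. Math. **8**, 607–647 (2008)
18. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. **63**, 143–168 (2016)
19. Lombardi, H., Perrucci, D., Roy, M.-F.: An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. Mem. Am. Math. Soc. **263**, no. 1277 (2020)
20. Oeding, L., Ottaviani, G.: Eigenvectors of tensors and algorithms for Waring decomposition. arXiv:1103.0203
21. Okonek, C., Schneider, M., Spindler, H.: Vector Bundles on Complex Projective Spaces. Birkhäuser, Boston (1980)
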